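\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skw}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\newcommand{\T}{\intercal}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\margin}{\textup{\textsc{polytope-margin}}}
\newcommand{\stableset}{\textup{\textsc{independent-set}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\begin{document}

\title{Sharp NP-hardness thresholds for polytope M-matrix testing \\ with nearly symmetric inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Testing whether a polytope of matrices contains a nonsingular M-matrix is NP-hard in general, and convex when the vertices are symmetric. We show that one asymmetric entry in one vertex already makes it NP-hard. More generally, suppose that one vertex has a fixed nonzero rational skew-symmetric part, padded with zeros, and that the others are symmetric. The dimension and the magnitude of the entries are unrestricted. We determine the exact threshold for the additive error to which the stability margin can be maximized in polynomial time, assuming $\mathrm{P}\ne\mathrm{NP}$, both for Z-matrices and for real matrices. It equals the worst-case error of the semidefinite program that discards the skew-symmetric part. We also find the thresholds under Schatten norm bounds on the skew-symmetric parts. For minimizing the spectral radius over a polytope of nonnegative matrices whose transposed entries differ by a factor of at most $\kappa$, the threshold for the approximation ratio is $(1+\kappa)/(2\sqrt{\kappa})$.
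\end{abstract}

\section{Introduction}

A linear system whose state variables reinforce one another, such as a compartmental or a population model, is asymptotically stable exactly when the negative of its system matrix is a nonsingular M-matrix \citep{Horn91,Berman94}. If the system matrix may be selected from a polytope, one wants to know whether some choice is stable, and how large its stability margin can be.

\citet{Vlassis12} showed that the first question is NP-hard, as are its analogues for Hurwitz stability and for the spectral radius; see also \citet{Vlassis14}. Related hardness results cover feedback with bounded gains \citep{Blondel97}, minimization of the Perron root \citep{Fercoq14}, and, recently, unrestricted output feedback \citep{Ahmadi26}. Vlassis also pointed out that symmetric inputs lead to a semidefinite program. This leaves two questions. How close to the symmetric case can the hardness result be pushed? And for nearly symmetric inputs, can an efficient algorithm do better than to ignore the asymmetry? To our knowledge, earlier hardness results address neither question.

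This note answers both. NP-hardness persists when a single entry of a single input matrix breaks the symmetry. More generally, let only one input be nonsymmetric, and fix its skew-symmetric part. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm has a smaller worst-case additive error for the stability margin than the semidefinite program that discards this part (Theorem~\ref{main}). We give formulas for that error. If one entry differs by $1$ from its transposed entry, the error is $1/2$ for Z-matrices and $2/\pi$ for real matrices. If instead the skew-symmetric parts of the $n\times n$ inputs are only known to have norm at most $1$, the threshold is $1$ for the Frobenius norm and $(2/\pi+o(1))\ln n$ for the operator norm. None of these statements bounds the symmetric parts. A separate reduction gives a sharp multiplicative threshold for the spectral radius (Theorem~\ref{ratio}).

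The main step is a reduction that converts \emph{any} matrix on which symmetrization makes an error into a proof that avoiding this error is NP-hard, and that adds no asymmetry of its own (Theorem~\ref{transfer}). Passing from a gap example to a hardness result is a familiar idea in constraint satisfaction, where \citet{Raghavendra08} does so under the unique games conjecture. Our reduction needs no such conjecture and, like that of Vlassis, works through a Schur complement. The worst-case error for real matrices comes from a classical inequality of \citet{Gohberg70}.

\section{The \margin{} problem}

For a real square matrix $B$, put $\sym B=(B+B^\T)/2$ and $\skw B=(B-B^\T)/2$. Let $\tau(B)$ be the least real part of an eigenvalue of $B$, which we call the stability margin, and let $h(B)$ be the least eigenvalue of $\sym B$. Evaluating $\re\xi^*B\xi$ at an eigenvector $\xi$ shows that $h(B)\le\tau(B)$. A Z-matrix is a real matrix with no positive entry off the diagonal. It is a nonsingular M-matrix precisely when $\tau(B)>0$. We use the Perron--Frobenius theorem freely; in particular, a positive eigenvector of a symmetric Z-matrix belongs to its least eigenvalue. Unmarked norms are Euclidean or operator norms.

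An instance consists of rational $n\times n$ matrices $A_1,\ldots,A_k$. For $w$ in the probability simplex write $B_w=\sum_i w_iA_i$, and set
\[
 \tau^*=\max_w\tau(B_w),\qquad h^*=\max_w h(B_w).
\]
The second maximum is a semidefinite program over the simplex, and can be solved to any prescribed additive accuracy in polynomial time \citep{GLS88}. For $\gamma\ge0$ we consider the following problem.

\begin{problem}[The \margin{} problem with gap $\gamma$]
Given an instance, answer yes if $\tau^*>0$, and no if $\tau^*<-\gamma$. Otherwise either answer is allowed.
\end{problem}

For Z-matrices, any algorithm that tests whether the polytope contains a nonsingular M-matrix solves this problem, whatever the gap.

Let $K$ be a real skew-symmetric matrix. A \emph{$K$-instance} is an instance, of any dimension, in which $\skw A_1=K\oplus0$ and $A_2,\ldots,A_k$ are symmetric. Let $\pm\ii\sigma_1,\ldots,\pm\ii\sigma_r$ be the nonzero eigenvalues of $K$, with $\sigma_1\ge\cdots\ge\sigma_r>0$. Let $N$ be the matrix with entries $N_{ab}=2\max(-K_{ab},0)$, so that $\skw(-N)=K$. Define
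\begin{align}
 \Psi(K)&=\sup_{v,p>0}\ \frac{1}{v^\T v}\sum_{a,b}N_{ab}\,v_av_b\Bigl(1-\frac{p_b}{p_a}\Bigr),\label{psi}\\
 \Phi(K)&=\frac4\pi\sum_{l=1}^r\frac{\sigma_l}{2l-1},\label{phi}
\end{align}
where $v$ and $p$ range over entrywise positive vectors. Both numbers are finite, and both are positive when $K\ne0$. To see that $\Psi(K)>0$, take $v>0$ with $Kv\ne0$. At $p=\one$ the sum in \eqref{psi} vanishes, while its partial derivatives $-2v_a(Kv)_a$ with respect to $p_a$ do not all vanish.

\begin{theorem}\label{main}
Fix a nonzero rational skew-symmetric matrix $K$.
\begin{enumerate}
\item[(a)] On $K$-instances of Z-matrices, $h^*\le\tau^*\le h^*+\Psi(K)$. On these instances \margin{} is solvable in polynomial time for every $\gamma>\Psi(K)$, and is NP-hard for every $0\le\gamma<\Psi(K)$.
\item[(b)] The same holds on $K$-instances with no sign restriction, with $\Phi(K)$ in place of $\Psi(K)$.
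\end{enumerate}
\end{theorem}

We begin with the reduction. Its source is the NP-complete problem \stableset{} \citep{Garey79}: given a graph $\G$ on $m$ vertices and an integer $1\le j\le m$, decide whether the independence number $\alpha(\G)$ is at least $j$.

\begin{theorem}\label{transfer}
Let $Q$ be a rational $d\times d$ matrix with $d\ge2$, let $v$ be a rational vector with no zero entry, let $\eta\in(0,1]$ be rational, and let $\gamma\ge0$. Assume that
\begin{enumerate}
\item[(i)] all eigenvalues of $Q+E$ have positive real part whenever $E$ is a complex diagonal matrix with $\|E\|\le\eta$;
\item[(ii)] $v^\T Qv\le-(\gamma+\eta)\,v^\T v$.
\end{enumerate}
From $Q,v,\eta$ and $(\G,j)$ one can compute in polynomial time a $(\skw Q)$-instance of dimension at most $(m+1)d+(m+1)^2$, such that $\tau^*>0$ if $\alpha(\G)\ge j$, and $\tau^*<-\gamma$ if $\alpha(\G)<j$. If $Q$ is a Z-matrix and $v>0$, the instance consists of Z-matrices.
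\end{theorem}

By continuity, a suitable $\eta$ exists as soon as
\begin{equation}\label{seed}
 \tau(Q)>0\qquad\text{and}\qquad v^\T Qv<-\gamma\,v^\T v .
\end{equation}
The idea is to build a matrix whose Schur complement is close to $Q+tL$, where $L$ is positive semidefinite with kernel spanned by $v$. An independent set of size $j$ allows $t=0$. Without one, $t$ is forced to be large, and then $Q+tL$ has an eigenvalue near $v^\T Qv/v^\T v$.

\begin{proof}
Scale $v$ so that $\min_a|v_a|=1$, and let $D=\diag(1/v_1,\ldots,1/v_d)$, so that $\|D\|=1$. Let $C$ be the $d\times d$ cyclic shift, and put $L=D(2I-C-C^\T)D$. Then $Lv=0$, and we claim that
\begin{equation}\label{lap}
 \xi^\T L\xi\ge\frac{\|\xi\|^2}{d\|v\|^2}\qquad\text{for real }\xi\perp v .
\end{equation}
Indeed, with $u=D\xi$ we have $\xi^\T L\xi=\sum_a(u_a-u_{a+1})^2$, indices being cyclic. Since $\sum_av_a^2u_a=0$, we have $\min_a u_a\le0\le\max_a u_a$. Hence $\|u\|_\infty\le\sum_a|u_a-u_{a+1}|\le(d\,\xi^\T L\xi)^{1/2}$. Now \eqref{lap} follows from $\|\xi\|\le\|v\|\,\|u\|_\infty$.

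Let $R=1+\sum_{a,b}|Q_{ab}|$. By (ii), $\gamma+\eta\le\|Q\|\le R$. Define the rational numbers
\[
 c=\frac{256\,d\|v\|^2R^2}{\eta},\qquad M=\frac{6mR}{\eta},\qquad
 \theta=\frac{\eta}{12R},\qquad \zeta=\frac{\eta}{18cm}.
\]

\emph{Construction.} The polytope will be an affine image of the simplex
\[
 \Sigma=\Bigl\{(x,y,z)\in\mathbb{R}_{\ge0}^{m}\times\mathbb{R}_{\ge0}^{m}\times\mathbb{R}_{\ge0}\ :\ z+\frac{\theta}{m}\sum_{i=1}^m(x_i+y_i)=1\Bigr\}.
\]
For a point of $\Sigma$, form the $d\times md$ matrix
\[
 W=\bigl[\,D(x_1I+y_1C)\ \ \cdots\ \ D(x_mI+y_mC)\,\bigr]
\]
and the block matrix
\begin{equation}\label{F}
 F=\begin{bmatrix} zQ+cmD^2 & -cMW\\ -cMW^\T & cM^2I\end{bmatrix}.
\end{equation}
Let $B(x,y,z)$ be the direct sum of $F$ and the $1\times1$ blocks $1+(2R/\zeta)\,\ell$, where $\ell$ runs through the affine functions
\begin{equation}\label{tests}
\begin{gathered}
 \pm(1-x_i-y_i)\quad(1\le i\le m),\\
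 1-x_i-x_{i'}\quad(ii'\text{ an edge of }\G),\qquad \sum_i x_i-j .
\end{gathered}
\end{equation}
This matrix is affine in $(x,y,z)$, and its skew-symmetric part is $z\skw Q\oplus0$. The input matrices are its values at the $2m+1$ vertices of $\Sigma$. One vertex has $z=1$ and the others have $z=0$, so we obtain a $(\skw Q)$-instance. The assertions about dimension, running time and signs follow from \eqref{F} and \eqref{tests}.

\emph{The Schur complement.} Put $s=\sum_i(x_i+y_i)^2$ and $q=\sum_ix_iy_i$. As $CC^\T=I$,
\[
 WW^\T=sD^2-qL .
\]
For complex $\lambda$ with $|\lambda|\le R$, let $\mu=cM^2/(cM^2-\lambda)$. Then
\begin{equation}\label{schur}
\begin{gathered}
 \det(F-\lambda I)=(cM^2-\lambda)^{md}\det S(\lambda),\\
 S(\lambda)=zQ-\lambda I+c(m-\mu s)D^2+c\mu qL .
\end{gathered}
\end{equation}
Since $c\ge1$ and $M\ge6R\ge6$, we also have
\begin{equation}\label{mu}
 cm\,|1-\mu|=\frac{m|\lambda|}{|M^2-\lambda/c|}\le\frac{mR}{M^2-R}\le\frac{mR}{M}=\frac\eta6 .
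\end{equation}

\emph{The case $\alpha(\G)\ge j$.} Let $x$ be the indicator vector of an independent set of size $j$, let $y=\one-x$, and let $z=1-\theta$. All $1\times1$ blocks are at least $1$. Moreover $s=m$ and $q=0$, so that
\[
 F=(zQ\oplus0)+c\begin{bmatrix}W\\-MI\end{bmatrix}\begin{bmatrix}W\\-MI\end{bmatrix}^\T .
\]
Suppose that $F$ has an eigenvalue $\lambda$ with $\re\lambda\le0$. Evaluating the last identity at a unit eigenvector gives $\lambda=\lambda_0+t$ with $|\lambda_0|\le R$ and $t\ge0$. Thus $\re\lambda_0\le\re\lambda\le0$, and $|\lambda|\le|\lambda_0|\le R$. By \eqref{schur}, $\lambda/z$ is an eigenvalue of $Q+E$, where $E=cm(1-\mu)D^2/z$. This $E$ is diagonal, and $\|E\|\le\eta/3$ by \eqref{mu} and $z\ge1/2$. That contradicts (i). Hence $\tau^*>0$.

\emph{The case $\alpha(\G)<j$.} We show that every $B(x,y,z)$ has a real eigenvalue below $-\gamma$. We may assume that no $1\times1$ block is below $-\gamma$. Since $1+\gamma\le2R$, each function in \eqref{tests} is then at least $-\zeta$. Note that $\zeta\le1/(18m)$.

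The set $U=\{i:x_i>2/3\}$ is independent, so $|U|\le j-1$. Therefore
\[
 \sum_{i\notin U}x_i\ge j-\zeta-(j-1)(1+\zeta)=1-j\zeta\ge\tfrac12 .
\]
For $i\notin U$ we have $y_i\ge1/3-\zeta\ge1/4$. It follows that $q\ge1/8$. From $|x_i+y_i-1|\le\zeta$ we also get $|s-m|\le3m\zeta$ and $0\le1-z\le2\theta$.

Take $\lambda=-\gamma$, so that $1/2\le\mu\le1$. By \eqref{schur},
\[
 S(-\gamma)=(Q+\gamma I+E)+tL,\qquad t=c\mu q\ge c/16,
\]
where now $E=(z-1)Q+c(m-\mu s)D^2$. By \eqref{mu},
\[
 \|E\|\le2\theta R+cm|1-\mu|+3cm\zeta\le\eta/2 ,
\]
and in particular $\|Q+\gamma I+E\|\le2R$. In a real orthonormal basis that begins with $v/\|v\|$, write
\[
 S(-\gamma)=\begin{bmatrix}s_0&f^\T\\ g&Y\end{bmatrix}.
\]
The term $tL$ contributes only to $Y$. Thus $\|f\|,\|g\|\le2R$, and $s_0\le-\eta/2$ by (ii). By \eqref{lap},
\[
 h(Y)\ge\frac{c}{16\,d\|v\|^2}-2R\ge\frac{14R^2}{\eta}.
\]
Consequently $\det Y>0$ and $\|Y^{-1}\|\le\eta/(14R^2)$, which gives
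\[
 \frac{\det S(-\gamma)}{\det Y}=s_0-f^\T Y^{-1}g\le-\frac\eta2+\frac{2\eta}{7}<0 .
\]
So $\det(F+\gamma I)<0$. Since $\det(F-\lambda I)\to+\infty$ as $\lambda\to-\infty$, the matrix $F$ has a real eigenvalue below $-\gamma$. The maximum defining $\tau^*$ is attained, so $\tau^*<-\gamma$.
\end{proof}

It remains to find how large $\tau-h$ can be for a given skew-symmetric part. We treat Z-matrices first.

\begin{lemma}\label{zgap}
Every Z-matrix $B$ satisfies $\tau(B)\le h(B)+\Psi(\skw B)$. Conversely, if $K$ is rational and $0\le\gamma<\Psi(K)$, then \eqref{seed} holds for some rational Z-matrix $Q$ with $\skw Q=K$ and some rational $v>0$.
\end{lemma}

\begin{proof}
Subtracting the same small number from all off-diagonal entries leaves $\skw B$ unchanged, so by continuity we may assume that these entries are negative. Then $\tau(B)$ is an eigenvalue of $B$ with positive right and left eigenvectors $x$ and $y$, and $\sym B$ has a positive unit eigenvector $v$ for $h(B)$. Put $p_a=\sqrt{x_a/y_a}$ and $P=\diag(p)$. The positive vector $(\sqrt{x_ay_a})_a$ is an eigenvector, with eigenvalue $\tau(B)$, of both $P^{-1}BP$ and its transpose. Hence $h(P^{-1}BP)=\tau(B)$.

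Let $N$ be the matrix associated with $\skw B$. The matrix $S=B+N$ is symmetric. It is a Z-matrix, because one of $N_{ab}$ and $N_{ba}$ always vanishes. Since $p_b/p_a+p_a/p_b\ge2$, we get $v^\T P^{-1}SPv\le v^\T Sv$. Therefore
\[
 \tau(B)\le v^\T P^{-1}BPv\le v^\T Bv+v^\T(N-P^{-1}NP)v\le h(B)+\Psi(\skw B).
\]

For the converse, choose rational $v,p>0$ at which the expression in \eqref{psi} has a value $\psi>\gamma$, and a rational $\varepsilon\in(0,\psi-\gamma)$. Let $Q=\Lambda-N$, where $N$ is now associated with $K$, and the rational diagonal matrix $\Lambda$ is determined by $\sym(P^{-1}QP)\,v=\varepsilon v$. Then $\tau(Q)\ge h(P^{-1}QP)=\varepsilon>0$, while $v^\T Qv=(\varepsilon-\psi)\,v^\T v$.
\end{proof}

The next lemma is a matrix form of the sharp inequality between the real and imaginary parts of a Volterra operator \citep[chapter III]{Gohberg70}. For related finite-dimensional bounds see \citet{Kahan73} and \citet{Mathias93}. We do not claim it as new. We prove it because we need the signs of the extremal matrices.

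\begin{lemma}\label{gk}
Every real matrix $B$ satisfies $\tau(B)\le h(B)+\Phi(\skw B)$. Conversely, let $K$ be real and skew-symmetric of rank $2r>0$. For each $d\ge2r$ there is a strictly upper triangular $d\times d$ Z-matrix $Q_d$ such that $\skw Q_d$ has the same nonzero eigenvalues as $K$, with multiplicities, and $\one^\T Q_d\one/d\to-\Phi(K)$ as $d\to\infty$.
\end{lemma}

\begin{proof}
Choose a unitary basis in which $B$ becomes an upper triangular matrix $T$. After changing the phases of the basis vectors, we may assume that a unit eigenvector of $\sym B$ for $h(B)$ has coordinates $\xi_a\ge0$. In this basis $\skw B$ becomes $J=(T-T^*)/2$, and $T_{ab}=2J_{ab}$ for $a<b$. Hence
\[
 h(B)=\re\xi^\T T\xi\ge\tau(B)+\sum_{a,b}J_{ab}X_{ab},\qquad X_{ab}=\sgn(b-a)\,\xi_a\xi_b ,
\]
where the sum is real. Split $[0,1]$ into consecutive intervals of lengths $\xi_a^2$. Apart from zero rows and columns, $X$ is the compression of the operator $(Vf)(s)=\int_0^1\sgn(t-s)f(t)\,dt$ to the span of the normalized indicators of these intervals. The functions $e^{\ii\pi\nu t}$, with $\nu$ an odd integer, form an orthonormal eigenbasis of $V$, with eigenvalues $2\ii/(\pi\nu)$. So the singular values of $X$ are bounded, term by term, by the sequence
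\begin{equation}\label{omega}
 \omega=\frac2\pi\Bigl(1,1,\frac13,\frac13,\frac15,\frac15,\ldots\Bigr).
\end{equation}
Those of $J$ are the singular values $\sigma_1,\sigma_1,\sigma_2,\sigma_2,\ldots$ of $\skw B$. Von Neumann's trace inequality now gives $|\sum_{a,b}J_{ab}X_{ab}|\le\Phi(\skw B)$.

For the converse, let $f(t)=\sum_{l=1}^r\sigma_l\sin((2l-1)t)$, with the $\sigma_l$ taken from $K$. Let $K_d$ be the $d\times d$ matrix with entries $(2/d)f(\pi(a-b)/d)$. The vectors $\phi_\nu=d^{-1/2}(e^{\ii\pi\nu a/d})_a$, for odd $\nu$ with $|\nu|<2r$, are orthonormal, and
\[
 K_d=-\ii\sum_{l=1}^r\sigma_l\bigl(\phi_{2l-1}\phi_{2l-1}^*-\phi_{1-2l}\phi_{1-2l}^*\bigr).
\]
Thus $K_d$ has the required eigenvalues. The $\sigma_l$ are nonincreasing and $\sum_{l\le i}\sin((2l-1)t)=\sin^2(it)/\sin t$, so summation by parts shows that $f\ge0$ on $(0,\pi)$. The strictly upper triangular part $Q_d$ of $2K_d$ is therefore a Z-matrix, and $\skw Q_d=K_d$. Finally, using $f(\pi-t)=f(t)$,
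\begin{align*}
 \frac{\one^\T Q_d\one}{d}&=-\frac4{d^2}\sum_{a=1}^{d-1}(d-a)f\Bigl(\frac{\pi a}d\Bigr)
 =-\frac2d\sum_{a=1}^{d-1}f\Bigl(\frac{\pi a}d\Bigr)\\
 &\longrightarrow-\frac2\pi\int_0^\pi f(t)\,dt=-\Phi(K).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
In a $K$-instance, $\skw B_w=w_1K\oplus0$. By \eqref{psi} and \eqref{phi}, the values of $\Psi$ and $\Phi$ at this matrix are at most their values at $K$. The two lemmas then give the bounds on $\tau^*$. In case (a), $\tau^*>0$ implies $h^*>-\Psi(K)$, whereas $\tau^*<-\gamma$ implies $h^*<-\gamma$. For $\gamma>\Psi(K)$ the semidefinite program tells these apart. The same argument applies in case (b).

Hardness in (a) follows from Lemma~\ref{zgap} and Theorem~\ref{transfer}, as $Q$, $v$ and $\eta$ do not depend on the graph. For (b), let $\gamma<\Phi(K)$. By Lemma~\ref{gk}, for large $d$ and small $\varepsilon>0$ the matrix $Q_d+\varepsilon I$ has $\tau>0$ and $h<-\gamma$. Real skew-symmetric matrices with the same spectrum are orthogonally similar, so an orthogonal similarity makes its skew-symmetric part equal to $K\oplus0$. A small symmetric perturbation then makes the matrix rational and preserves both strict inequalities. The resulting $Q$ satisfies \eqref{seed} for a nonempty open set of vectors $v$. This set contains a rational vector with no zero entry, and Theorem~\ref{transfer} applies.
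\end{proof}

\paragraph{Remarks:}
The same thresholds govern the task of finding weights $w$ with $\tau(B_w)\ge\tau^*-\gamma$. Above the threshold, a near-optimal solution of the semidefinite program provides them. Below it, we may take $\gamma$ rational, and such weights would decide \margin{} through a Routh--Hurwitz test of $\tau(B_w)>-\gamma$.

For fixed $K$ and $\gamma$, the numerators and denominators in the reduction are polynomially bounded, so Theorem~\ref{main} gives strong NP-hardness. The norms of the inputs do grow with $m$. For $\gamma>0$ this is unavoidable, unless NP has quasi-polynomial algorithms. To see this, suppose that $\|A_i\|=O(1)$, and write a Schur form of $B_w$ as $\Lambda+X$, with $\Lambda$ diagonal and $X$ strictly upper triangular. Then $\|X\|_F\le2\|K\|_F$. Every strictly triangular $Y$ obeys $\|Y^i\|\le\|Y\|_F^i/\sqrt{i!}$ \citep{Gil03}. Apply this to $Y=(\lambda I-\Lambda)^{-1}X$ in the Neumann series. At distance at least $\gamma$ from the spectrum, the resolvent of $B_w$ then has norm at most
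\[
 \Gamma=\sum_{i\ge0}\frac{(2\|K\|_F)^i}{\gamma^{i+1}\sqrt{i!}},
\]
which does not depend on $n$. So $\|B'-B_w\|<1/\Gamma$ implies $\tau(B')>\tau(B_w)-\gamma$. By the matrix Bernstein inequality \citep{Tropp12}, some average $B'$ of $O(\log n)$ inputs is this close to $B_w$. Testing all $k^{O(\log n)}$ such averages decides the problem.

\section{Corollaries and related problems}

We now work out the thresholds for three concrete notions of near symmetry.

\begin{problem}[One asymmetric entry]\label{oneentry}
Solve \margin{} for inputs that are symmetric, except that entries $(1,2)$ and $(2,1)$ of $A_1$ differ by one.
\end{problem}

Up to a permutation, $K$ is the $2\times2$ matrix with $K_{21}=-K_{12}=1/2$. Then $\sigma_1=1/2$, and $N_{12}=1$ is the only nonzero entry of $N$. Thus $\Psi(K)=1/2$ and $\Phi(K)=2/\pi$, and Theorem~\ref{main} gives the following.

\begin{corollary}
For Z-matrices, Problem~\ref{oneentry} is NP-hard if $0\le\gamma<1/2$ and solvable in polynomial time if $\gamma>1/2$. Without sign restrictions the same holds with $2/\pi$ in place of $1/2$.
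\end{corollary}

In particular, one asymmetric entry makes it NP-hard to test whether a polytope contains a nonsingular M-matrix or, after negation, a Hurwitz matrix. The same is true of testing for spectral radius below one in a polytope of nonnegative matrices. Indeed, for Z-matrices $A_i$ and large $t$, the matrices $I-A_i/t$ are nonnegative, and the spectral radius of their combination is $\rho(I-B_w/t)=1-\tau(B_w)/t$.

\begin{problem}[Skew-symmetric parts of bounded norm]\label{norms}
For a fixed Schatten norm $\|\cdot\|_p$, solve \margin{} for inputs with $\|\skw A_i\|_p\le1$ for all $i$.
\end{problem}

\begin{corollary}
For $1\le p<\infty$, let $c_p$ be the $\ell^{p'}$ norm of the sequence $\omega$ in \eqref{omega}, where $1/p+1/p'=1$; thus $c_1=2/\pi$ and $c_2=1$. Problem~\ref{norms} is solvable in polynomial time if $\gamma>c_p$, and is NP-hard if $0\le\gamma<c_p$. For $p=\infty$, it is solvable in polynomial time if $\gamma=(2/\pi)\ln n+2$, and is NP-hard if $\gamma=\beta\ln n$ for a constant $0<\beta<2/\pi$. The hardness statements hold already for Z-matrices, all but one of them symmetric.
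\end{corollary}

\begin{proof}
By convexity, $\|\skw B_w\|_p\le1$. For $p<\infty$, Lemma~\ref{gk} and H\"older's inequality give $\tau^*\le h^*+c_p$. For $p=\infty$, the lemma gives
\[
 \tau^*-h^*\le\frac4\pi\sum_{l\le n/2}\frac1{2l-1}\le\frac2\pi\ln n+\frac4\pi .
\]
Computing $h^*$ therefore suffices in the stated ranges.

Let $p<\infty$ and $\gamma<c_p$. There is a $K$ with $\|K\|_p<1$ and $\Phi(K)>\gamma$. For $p=1$ take rank two, and for $p>1$ take $\sigma_l$ proportional to $(2l-1)^{1-p'}$ and $r$ large. For large $d$ and small $\varepsilon>0$, the pair $Q=Q_d+\varepsilon I$, $v=\one$ satisfies \eqref{seed}. Replace $Q$ by a nearby rational Z-matrix that still satisfies \eqref{seed} and $\|\skw Q\|_p<1$, and apply Theorem~\ref{transfer}.

For $p=\infty$ we let $Q$ grow with the graph. Fix a rational $\beta'\in(\beta,2/\pi)$ and a positive integer $t$ with $\beta't>\beta(t+1)$. Let $d=m^t$, and let $Q$ be upper triangular, with unit diagonal and $Q_{ab}=-\beta'/(b-a)$ for $a<b$. By Hilbert's inequality, the matrix with zero diagonal and off-diagonal entries $1/(a-b)$ has norm at most $\pi$. Hence $\|\skw Q\|\le\beta'\pi/2<1$. Also
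\[
 \frac{\one^\T Q\one}{d}=1-\beta'\sum_{a=2}^d\frac1a\le2-\beta'\ln d .
\]
Since $Q$ is triangular, hypothesis (i) holds with $\eta=1/2$. For large $m$, Theorem~\ref{transfer} thus applies with $v=\one$ and gap $\beta't\ln m-5/2$. The instance has dimension $n\le6m^{t+1}$, so this gap exceeds $\beta\ln n$ for all large $m$.
\end{proof}

For nonnegative matrices it is natural to measure both the asymmetry and the error by ratios.

\begin{problem}[Spectral radius under bounded ratios]\label{radius}
Fix a rational $\kappa>1$ and a number $\beta\ge1$. The inputs are nonnegative matrices with $(A_i)_{ab}\le\kappa(A_i)_{ba}$ for all $i,a,b$. Writing $\rho^*=\min_w\rho(B_w)$, answer yes if $\rho^*<1$, and no if $\rho^*>\beta$.
\end{problem}

Here any number of the inputs may be nonsymmetric. The large diagonal entries in \eqref{F} destroy multiplicative gaps, so a different reduction is needed. It uses the well-known difference between the spectrum of a nonsymmetric Toeplitz matrix and that of the corresponding circulant \citep{Reichel92}.

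\begin{theorem}\label{ratio}
Let $\beta_\kappa=(1+\kappa)/(2\sqrt\kappa)$. Problem~\ref{radius} is solvable in polynomial time if $\beta>\beta_\kappa$, and is NP-hard if $1\le\beta<\beta_\kappa$.
\end{theorem}

\begin{proof}
Every $B=B_w$ inherits the bound on ratios. Hence $\sym B\le\beta_\kappa\widehat B$ entrywise, where $\widehat B_{ab}=\sqrt{B_{ab}B_{ba}}$. The spectral radius of the entrywise geometric mean of two nonnegative matrices is at most the geometric mean of their spectral radii \citep{Kingman61}. So $\rho(\widehat B)\le\rho(B)$, and
\[
 \rho(B)\le\rho(\sym B)\le\beta_\kappa\,\rho(B).
\]
Minimizing $\rho(\sym B_w)$ is a semidefinite program, which settles the case $\beta>\beta_\kappa$.

For every constant $g>1$ it is NP-hard, given $(\G,j)$, to distinguish $\alpha(\G)\ge j$ from $\alpha(\G)<j/g$ \citep{Arora98}. Take $g=2(1+\kappa)$, and assume that the number $m$ of vertices is large. Let $w$ be a probability vector on the vertices. For each edge $ii'$ define an $m\times m$ block $X$ by
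\begin{gather*}
 X_{a,a+1}=\kappa,\quad X_{a+1,a}=1\qquad(1\le a\le m-2),\\
 X_{m-1,m}=X_{m,m-1}=w_i,\qquad X_{m,1}=X_{1,m}=w_{i'},
\end{gather*}
with all other entries zero. Let $B_w$ be the direct sum of these blocks and of the $1\times1$ blocks $jw_1,\ldots,jw_m$. This matrix is affine in $w$, and its values at the vertices of the simplex are valid inputs.

If $\alpha(\G)\ge j$, let $w$ be uniform on an independent set of size $j$. The $1\times1$ blocks are at most $1$. For every edge $w_iw_{i'}=0$, so the cycle supporting $X$ is broken. Then $X$ is diagonally similar to $\widehat X$, whose row sums are at most $2\sqrt\kappa$. Hence $\rho^*\le2\sqrt\kappa$.

If $\alpha(\G)<j/g$, take any $w$. When some $jw_i\ge1+\kappa$, we have $\rho(B_w)\ge1+\kappa$. Otherwise, consider the vertices with $w_i\ge1/(2m)$. They carry weight at least $1/2$, so there are more than $j/g$ of them, and two of them span an edge $ii'$. The block $X$ of this edge has a positive Perron vector $\xi$. With cyclic indices,
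\[
 \rho(X)=X_{a,a+1}\frac{\xi_{a+1}}{\xi_a}+X_{a,a-1}\frac{\xi_{a-1}}{\xi_a}\qquad\text{for every }a.
\]
Take the geometric mean over $a$. The geometric mean is superadditive and the ratios telescope, so
\[
 \rho(X)\ge(w_iw_{i'})^{1/m}\bigl(\kappa^{1-2/m}+1\bigr)\ge(1+\kappa)(2m\kappa)^{-2/m}.
\]
Thus $\rho^*\ge(1+\kappa)(2m\kappa)^{-2/m}$, which tends to $1+\kappa$ as $m$ grows. For $\beta<\beta_\kappa$, dividing all inputs by a fixed rational number strictly between $2\sqrt\kappa$ and $(1+\kappa)/\beta$ completes the reduction.
\end{proof}

\end{document}
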